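# The critical order of damping in the inertial smoothing proximal gradient algorithm for matrix rank minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much inertia the smoothing proximal gradient algorithm of Zhang and Yang can carry on the capped-$\ell_1$ relaxation of matrix rank minimization. The stepsize is proportional to the smoothing parameter $\mu_k$, and both extrapolation coefficients equal $(1-\gamma_k)\sqrt{\mu_k/\mu_{k-1}}$. For every damping rule with $\gamma_k=o(\mu_k)$, which includes sFISTA without restart, we construct a convex Lipschitz loss for which the iterates are bounded and none of their accumulation points is a lifted stationary point. The rank is never identified: the second singular values of the accumulation points fill $[0,1]$. The order $\mu_k$ is critical. If $\gamma_k\to0$, $\gamma_k/\mu_k\to\infty$ and the usual stepsize bound holds, then under the standard assumptions on the model the iterates approach the lifted stationary points in stepsize-weighted density, and some accumulation point is a lifted stationary point.

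## 1 Introduction

Let $f:\mathbb R^{m\times n}\to[0,\infty)$ be convex, with $m\ge n$. Yu and Zhang [9] showed that, for Lipschitz $f$ and small $v>0$, the problem of minimizing $f(X)+\lambda\,\mathrm{rank}(X)$ has the same global minimizers as
$$\min_X\ \mathcal F(X):=f(X)+\lambda\Phi(X),\qquad \Phi(X)=\sum_{i=1}^n\min\{1,\sigma_i(X)/v\}.\tag{1.1}$$
This extends the vector model of Bian and Chen [2].

Zhang and Yang [10] proposed the general inertial smoothing proximal gradient (GIMSPG) algorithm for (1.1). Their main results say that the rank is identified in finitely many steps, and that accumulation points are lifted stationary points along the iterations at which the smoothing parameter $\mu_k$ is reduced. These results require the inertial coefficient of the proximal step to be less than $1/2$. They also discuss a Bregman variant meant to admit the sFISTA coefficients of Bian [1] with fixed restart.

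Much more inertia is allowed for vectors. Write the extrapolation coefficient as
$$\alpha_k=(1-\gamma_k)\sqrt{\mu_k/\mu_{k-1}},\qquad \gamma_k\in[0,1],\tag{1.2}$$
and call $\gamma_k$ the *damping*. The vector algorithm has a nonincreasing energy for every positive damping [11, Lemma 3.3]. For the $\ell_0$ penalty, Wu, Bian and Xue [8] admit coefficients with supremum $1$, reducing them only when the support changes. Both arguments use the fact that the vector problem is convex once the active piece of the penalty is fixed. A matrix problem remains nonconvex at fixed rank, so it is natural to ask whether only the proof breaks down or the algorithm does as well.

In this paper we show that the algorithm breaks down, and we find the order of damping at which this happens. Throughout, the two extrapolation coefficients of GIMSPG are equal and the stepsize is $\mu_k/h$ with $h$ constant.

* For every rule with $\gamma_k=o(\mu_k)$, Theorem 1 gives a problem that satisfies all the model assumptions of [10] and on which no accumulation point is a lifted stationary point. Moreover, one singular value crosses the threshold $v$ infinitely often. This applies to sFISTA without restart. For the smoothing exponent $0.9$ used in [10], the matrices are $9\times9$.
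* If $\gamma_k\to0$, $\gamma_k/\mu_k\to\infty$ and $h$ is at least the smoothness constant, Theorem 2 shows that on every such problem some accumulation point is a lifted stationary point. In fact, almost all iterates, weighted by stepsize, are close to such points.

The scale $\gamma_k\approx\mu_k$ is suggested by the sufficient condition $\sup\alpha_k<\sqrt{L/(L+l)}$ of Wen, Chen and Pong [6], which concerns an $L$-smooth, $l$-weakly convex loss and a convex penalty. That result does not apply here, since the penalty in the GIMSPG subproblem is not weakly convex. The method of [7] handles such penalties by linearizing their concave part, and assumes $\sup\alpha_k<1$.

Building a function around a prescribed trajectory is a known technique. See [4] for cycles of methods with constant parameters and [5] for the subgradient method. In our setting the stepsizes vanish adaptively, so a finite cycle does not suffice, and one convex loss has to drive the iterates at all scales. The weighted notion of convergence in Theorem 2 follows the essential accumulation points of Bolte, Pauwels and Ríos-Zertuche [3].

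Section 2 collects the assumptions. Section 3 states the algorithm and constructs the counterexample. Section 4 proves convergence under larger damping, and Section 5 concludes.

**Notations.** The Frobenius, spectral and nuclear norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$. Singular values are in nonincreasing order, with $\sigma_{n+1}=0$. The diagonal matrix generated by $x$ is $\mathscr D(x)$. We write $s_+=\max\{s,0\}$ and $\Delta_k=X^k-X^{k-1}$.

## 2 Preliminaries

We keep the model assumptions of [10].

**Assumption 1.** The convex function $f\ge0$ is level bounded and Lipschitz continuous with constant $L_f$.

**Assumption 2.** $0<v<\lambda/L_f$.

**Definition 1** ([9, 10]). A function $\tilde f:\mathbb R^{m\times n}\times[0,\mu_0]\to\mathbb R$ is a *smoothing function* of $f$ with constants $\kappa,\tilde L>0$ if:

(i) $\tilde f(\cdot,0)=f$ and $|\tilde f(X,\mu)-\tilde f(X,\mu')|\le\kappa|\mu-\mu'|$ for all $X,\mu,\mu'$;

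(ii) for $\mu>0$, the function $\tilde f(\cdot,\mu)$ is convex and its gradient is $\tilde L/\mu$-Lipschitz.

By (i) and the subgradient inequality, $\|\nabla\tilde f\|\le L_f$, and every limit of $\nabla\tilde f(Z,\mu)$ as $(Z,\mu)\to(X,0)$ belongs to $\partial f(X)$. Thus the remaining conditions listed in [10] hold automatically.

**Definition 2** ([9]). A matrix $X$ is a *lifted stationary point* of (1.1) if there are a singular value decomposition $X=U\mathscr D(\sigma(X))V^T$ and a vector $g$ such that $U\mathscr D(g)V^T\in\partial f(X)$ and
$$g_i\in\tfrac{\lambda}{v}\big(e_i-\partial|\cdot|(\sigma_i(X))\big)\quad\text{for all }i.$$
Here $e_i\in\{0,1\}$, with $e_i=1$ if $\sigma_i(X)>v$ and $e_i=0$ if $\sigma_i(X)<v$. We denote the set of these points by $\mathcal S$.

**Lemma 1.** *Under Assumptions 1 and 2, $X\in\mathcal S$ if and only if $X$ has no singular value in $(0,v)$ and $\partial f(X)$ meets the subspace*
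$$\mathcal N(X)=\{G:\ G^TX=0,\ GX^T=0\}.$$
*In particular, $\mathcal S$ is closed and contains $0$.*

*Proof.* In Definition 2 we have $|g_i|\le L_f<\lambda/v$. Hence $\sigma_i(X)>0$ forces $e_i=1$ and $g_i=0$, which proves necessity. Conversely, any $G\in\partial f(X)\cap\mathcal N(X)$ has a singular value decomposition in common with $X$. In it, $g_i=0$ when $\sigma_i(X)>0$, and $|g_i|<\lambda/v$ otherwise. ∎

## 3 The algorithm and its nonconvergence under small damping

### 3.1 The algorithm

Let $\alpha_k$ be given by (1.2), where $\gamma_k$ is a function of $\mu_0,\dots,\mu_k$. The auxiliary sequence of [10] is
$$H_k=\tilde f(X^k,\mu_{k-1})+\lambda\Phi(X^k)+\kappa\mu_{k-1}+\frac{h\alpha_k}{2\mu_k}\|\Delta_k\|^2 .$$

> **Algorithm 1** (GIMSPG with equal extrapolation coefficients)
>
> **Input:** $X^{-1}=X^0$, $\mu_{-1}=\mu_0>0$, $\sigma\in(0,1)$ and $h,a>0$.
>
> **Step 1.** Let $r_k$ be the number of singular values of $X^k$ that are at least $v$.
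>
> **Step 2.** Put $\tau_k=\mu_k/h$, $Y^k=X^k+\alpha_k\Delta_k$ and $W^k=Y^k-\tau_k\nabla\tilde f(Y^k,\mu_k)$. Obtain $X^{k+1}$ from $W^k$ by keeping its $r_k$ largest singular values and replacing each other singular value $s$ by $(s-\tau_k\lambda/v)_+$.
>
> **Step 3.** If $H_{k+1}-H_k\le-a\mu_k^2$, set $\mu_{k+1}=\mu_k$. Otherwise set $\mu_{k+1}=\mu_0(k+1)^{-\sigma}$.

In the test of Step 3, $H_{k+1}$ is evaluated with the trial value $\mu_{k+1}=\mu_k$. Since $H_k\ge0$, the test fails infinitely often. Hence $\mu_k\downarrow0$. Also $\mu_k\ge\mu_0(k+1)^{-\sigma}$, so $\sum\mu_k=\infty$.

**Assumption 3** (small damping). The damping rule satisfies $\gamma_k\le\delta(\mu_k)\mu_k$, where $\delta$ is a fixed function with $\delta(\mu)\to0$ as $\mu\downarrow0$.

**Remark 1.** In the indexing of [11], sFISTA uses $\alpha_k=(\pi_{k-1}-1)/\pi_k$, where
$$\pi_{-1}=1,\qquad \pi_k=\tfrac12\Big(1+\sqrt{1+4\varrho_k^2\pi_{k-1}^2}\Big),\qquad \varrho_k=\sqrt{\mu_{k-1}/\mu_k}\ge1 .$$
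Since $\frac12\le\pi_k-\varrho_k\pi_{k-1}\le1$, we obtain
$$0\le\gamma_k\le\frac2{\pi_{k-1}}\le\frac4{k+2}\le4(\mu_k/\mu_0)^{1/\sigma}.$$
So sFISTA satisfies Assumption 3, whatever the outcomes of Step 3.

### 3.2 Construction of the trajectory

The iterates will be block diagonal, $X^k=\mathrm{diag}(B_k,x_k)$. The block $B_k$ is a rank-one projector that turns along a slowly drifting circle. The function $\|B-cI\|^2$ is strongly convex but constant on these projectors, which leaves room to add a small bump at each iterate without losing convexity. The bumps keep $B_k$ moving and drive the scalar $x_k$ repeatedly through $0$.

Fix $\sigma,\mu_0,h,a,\tilde L$ and a rule satisfying Assumption 3. Put
$$p=\lceil4(1-\sigma)/\sigma\rceil,\qquad n=4p+5,\qquad J=3n,$$
and fix $\nu>0$ with $2\nu\le\tilde L/\mu_0$ and $\nu\mu_0/h\le1/10$. We choose five more parameters in the following order, each depending on the earlier ones:
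$$\varepsilon\ \text{small},\qquad k_1\ \text{large},\qquad \omega\le\varepsilon^2\ \text{small},\qquad v\le\tfrac1{10}\ \text{small},\qquad k_2\ \text{large}.$$
The constants $c>0$ and those in $O(\cdot)$ do not depend on these five parameters. The constants in $O_1(\cdot)$ may depend on $\varepsilon$ and $k_1$. The symbol $o(\cdot)$ refers to $k\ge k_2\to\infty$ with the other parameters fixed. Set
$$\lambda=\nu Jv,\qquad\kappa=\nu\sqrt\omega,\qquad t_k=\nu\tau_k,\qquad\eta_k=\sqrt{t_k},\qquad\theta_k=\omega\eta_k .$$

For $k\ge1$ write $\mu_k=\mu_0(k-\ell_k)^{-\sigma}$, where $\ell_k$ counts the consecutive successful tests just before step $k$. We call the schedule *regular* if $\ell_k=0$ for $k\le k_1+1$ and $\ell_k\le k^{\sigma/2}$ afterwards. For a regular schedule,
$$t_k\asymp(k+1)^{-\sigma},\qquad j_k:=\eta_{k-1}/\eta_k-1=O(k^{\sigma/2-1}).$$
As $\sigma<1$, we can choose $k_1$ and $k_2$ so that
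$$\gamma_k\le\varepsilon^2t_k,\quad 0\le j_k\le\varepsilon^2\eta_k\quad(k\ge k_1),\qquad\qquad\gamma_k\le\varepsilon\omega t_k\quad(k\ge k_2).\tag{3.1}$$
Lemmas 2–4 assume a regular schedule. Their definitions and estimates at step $k$ use only $\mu_0,\dots,\mu_k$, which will allow us to prove regularity by induction.

For $s\ge1$, identify $\mathbb C$ with $\mathbb R^2$ and define
$$\Gamma(s)=\big(s^{-1/p},e^{is^{1/p}},e^{is^{2/p}},\dots,e^{is}\big),\qquad w(s)=\frac{(1,\Gamma(s))}{\|(1,\Gamma(s))\|}\in\mathbb R^{2p+2}.$$
Let
$$u(\varphi,s)=\big(\cos\varphi\,w(s),\ \sin\varphi\,w(s)\big)\in\mathbb R^{n-1},\qquad B=uu^T,\qquad \Pi=ww^T.$$
The derivatives of $B$ and $\Pi$ up to order three are bounded. Moreover,
$$\|B(\varphi,s)-B(\varphi',s')\|^2=2\sin^2(\varphi-\varphi')+\cos^2(\varphi-\varphi')\,\|\Pi(s)-\Pi(s')\|^2.\tag{3.2}$$
Put $B_k=B(\varphi_k,s_k)$, where $(\varphi_k,s_k)=(0,1)$ for $k\le2$ and
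$$\varphi_{k+1}=\varphi_k+\theta_k,\qquad s_{k+1}=s_k+\theta_k\eta_k\qquad(k\ge2).$$

We first show that later iterates stay away from each earlier one by a fixed fraction of its step length.

**Lemma 2.** *There is $c_0>0$ such that $\|B_{l+1}-B_{k+1}\|\ge3c_0\theta_k$ for all $l>k\ge2$.*

*Proof.* We claim that
$$\|\Gamma(s')-\Gamma(s)\|\ge\tfrac16\min\{s'-s,\ s^{-2/p}\}\qquad(1\le s<s').\tag{3.3}$$
Let $z=s^{1/p}$, $z'=s'^{1/p}$ and $D_j=z'^j-z^j$. If $D_1\ge1$, the first coordinates differ by at least $1/(2z^2)$. If $D_p\le1$, the last coordinates differ by at least $D_p/2=(s'-s)/2$. Otherwise $z'\le2z$ and $D_j\le1<D_{j+1}$ for some $j$. Then
$$D_{j+1}=z'D_j+z^jD_1\le3zD_j,$$
so the $j$th exponentials differ by at least $D_j/2\ge1/(6z)$. This proves (3.3).

The entries of $\Gamma$ are the ratios $\Pi_{1i}/\Pi_{11}$, and $\Pi_{11}\ge c$. Therefore (3.3) also holds for $\Pi$, with a different constant.

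Since $\theta_{k+1}\asymp\theta_k$, it suffices to prove $\|B_l-B_k\|\ge c\theta_k$ for $l>k\ge3$. If $\varphi_l-\varphi_k\le\pi/2$, this follows from the first term of (3.2).

Suppose that $\varphi_l-\varphi_k>\pi/2$. If $l\le2k$, then $s_l-s_k\ge c\eta_k(\varphi_l-\varphi_k)$. If $l>2k$, then $s_l-s_k\ge c\omega k^{1-\sigma}$. In both cases $s_l-s_k\ge c\theta_k$. Also $s_k=O(k^{1-\sigma})$, so the choice of $p$ gives $s_k^{-2/p}\ge ck^{-\sigma/2}\ge c\theta_k$. The right side of (3.2) is at least $\|\Pi(s_l)-\Pi(s_k)\|^2$, and (3.3) finishes the proof. ∎

Next we compute the force needed to keep $B_k$ on its path. Let $A_k=B_k+\alpha_k(B_k-B_{k-1})$, and let $P_k(Z)=B_kZ+ZB_k-B_kZB_k$ be the tangent projection at $B_k$. Define
$$E_k=\frac{1-t_k}{t_k}P_{k+1}(A_k-B_{k+1})-2\omega^2B_{k+1}.$$

**Lemma 3.** *For $k\ge k_1$, both $E_k$ and $A_k-B_{k+1}$ are $O(\varepsilon^2\theta_k)$. For $k<k_1$, both are $O_1(\omega)$. For all $k$,*
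$$A_k-t_k\big(A_k-(1-2\omega^2)I+E_k\big)=B_{k+1}+N_k,\tag{3.4}$$
*where $N_k$ is symmetric, $N_kB_{k+1}=0$ and $\|N_k\|_2\le2t_k$.*

*Proof.* The estimates for $k<k_1$ follow directly from the definitions. For $k\ge k_1$, expand $B_{k\pm1}$ at $(\varphi_k,s_k)$ and use $\alpha_k\theta_{k-1}=(1-\gamma_k)\theta_k$. This gives
$$A_k-B_{k+1}=-\theta_k^2B_{\varphi\varphi}+O\big(\theta_k(\gamma_k+j_k\eta_k+\omega t_k)\big)=-\theta_k^2B_{\varphi\varphi}+O(\varepsilon^2\theta_kt_k).\tag{3.5}$$
Here $B_{\varphi\varphi}=2u_\varphi u_\varphi^T-2B_k$ with $u_\varphi\perp u$. Hence
$$P_{k+1}(B_{\varphi\varphi})=-2B_{k+1}+O(\theta_k).$$
Since $\theta_k^2=\omega^2t_k$, the leading terms of $E_k$ cancel, and the stated estimates follow. For small $\omega$ we also have $\|A_k-B_{k+1}\|\le t_k$ for every $k$.

Apply $P_{k+1}$ to the left side of (3.4). As $P_{k+1}(I)=B_{k+1}$, the result is $B_{k+1}$. The remaining component is
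$$N_k=(I-B_{k+1})\big[(1-t_k)(A_k-B_{k+1})+t_k(1-2\omega^2)I\big](I-B_{k+1}),$$
which has the stated properties. ∎

The scalar block will obey
$$\begin{gathered}
y_k=x_k+\alpha_k(x_k-x_{k-1}),\qquad \hat x_k=y_k-t_k\big(\omega^2(y_k-1)+e_k\big),\\
x_{k+1}=\begin{cases}\hat x_k,&|x_k|\ge v,\\ \operatorname{sign}(\hat x_k)\,(|\hat x_k|-t_kJ)_+,&|x_k|<v.\end{cases}
\end{gathered}\tag{3.6}$$
We take $x_{-1}=x_0=1$ and $e_k=0$ for $k<k_2$, so that $x_k=1$ for $k\le k_2$.

**Lemma 4.** *The numbers $e_k$, $k\ge k_2$, can be chosen so that the following hold.*

*(i) For all $k$, we have $e_k=O(\varepsilon\omega\theta_k)$, $-v<x_k\le2$ and $x_{k+1}-x_k=O(\eta_k)$. If $x_k\ge v$, then $x_k-x_{k-1}$ and $x_{k+1}-x_k$ are $O(\theta_k)$.*

*(ii) The indices with $x_k<v$ form infinitely many blocks of consecutive integers. A block starting at $k$ has length $O(\sqrt v/\eta_k)$ and contains an index $l$ with $x_l<0$. Between two blocks the sequence exceeds $1$.*

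*Proof.* **Motion above $v$.** While $x_k\ge v$, we prescribe $x_{k+1}=\zeta(\varphi_{k+1})$. The function $\zeta$ also interpolates $x_{k-1}$ and $x_k$, has $\zeta,\zeta'=O(1)$, and satisfies
$$|\zeta''+\zeta-1|\le\varepsilon\eta_k\qquad\text{on }[\varphi_{k-1},\varphi_{k+1}].$$
Taylor's formula and (3.1) give
$$y_k-x_{k+1}=-\gamma_k\theta_k\zeta'(\varphi_k)+\theta_k^2\big(x_k-1+O(\varepsilon\eta_k)\big).$$
Hence (3.6) holds with $e_k=O(\varepsilon\omega\theta_k)$.

We now specify $\zeta$. A free motion has the form
$$\zeta=1+(1-v+d)\cos\psi,\qquad\psi=\varphi-\varphi^*,$$
and reaches depth $d$ below $v$. We start with zero amplitude, that is, $d=v-1$. On each upper half period, $\psi\in[-\pi/2,\pi/2]$ modulo $2\pi$, we solve
$$\zeta''+\zeta-1=-b\sin\psi$$
with a constant $b$. On the lower half period the motion is free. By variation of constants, the forcing increases $d$ by $b\pi/2$ and leaves $\varphi^*$ unchanged. It also keeps $\zeta\ge1-|b|$ on the upper half period.

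Let $\eta$ be the current $\eta_k$ at the start of an upper half period. A period takes $o(k)$ steps, so $\eta_k=(1+o(1))\eta$ throughout it. Choose $b$ as follows:

* if $d<-\varepsilon\eta/4$, increase $d$ by $\varepsilon\eta/8$;
* otherwise, change $d$ to $\varepsilon\eta/8$.

In the first case $\zeta$ stays above $v$. Since $\sum\theta_k\eta_k=\infty$, the second case eventually occurs. We show below that $x_k$ then passes below $v$ and returns to a free motion with $0<d\le\varepsilon\eta/4$. Thus the second case recurs in every later period, and always $|b|\le\varepsilon\eta/3$.

**Energy at a crossing.** Put
$$V_k=\frac{x_k-x_{k-1}}{\eta_{k-1}},\qquad U(x)=\frac{\omega^2}2(x-1)^2+J\min\{|x|,v\},\qquad\mathcal E_k=\frac{V_k^2}2+U(x_k)-U(v).$$
Suppose that $v$ lies between $x_{k-1}$ and $x_k$ and that $V_k^2=O(\eta)$. Let $\zeta$ be the free motion through $(\varphi_{k-1},x_{k-1})$ and $(\varphi_k,x_k)$, and let $d$ be its depth. Between these points $\zeta=v+o(\eta)$, and $\omega\zeta'=V_k$ at some intermediate point. The identity $(\zeta-1)^2+\zeta'^2=(1-v+d)^2$ yields
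$$\mathcal E_k=\omega^2(1-v)d+o(\eta).\tag{3.7}$$

When $d=\varepsilon\eta/8$, the free motion stays below $v$ on an interval of length at least $\sqrt d$, which is much longer than $\theta_k$. Its slope at the crossing is $O(\sqrt\eta)$. So there is a first index $k'$ in this period with $x_{k'}<v$, and $x_{k'}>0>V_{k'}$. With $\iota=\varepsilon\omega^2\eta$, formula (3.7) gives
$$0.11\,\iota\le\mathcal E_{k'}\le0.13\,\iota.$$

**Motion below $v$.** Set $e_k=0$ while $x_k<v$. Then
$$V_{k+1}=(1-\gamma_k)V_k-\eta_kF_k,\qquad F_k\in\omega^2(y_k-1)+J\,\partial|\cdot|(x_{k+1}).$$
We prove by induction that, up to and including the first index after the block,
$$\iota/16\le\mathcal E_k\le\iota/5.\tag{3.8}$$
As long as (3.8) holds and $x_k<v$, we have three facts.

1. Since $U(-v)-U(v)=2\omega^2v$, the point $x_k$ stays a fixed distance above $-v$. Since $U\ge U(v)-Jv$ on $[-v,v]$, we have $V_k=O(\sqrt v)$.
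2. If $0\le x_k<v$, then $U(x_k)\le U(v)$, so $V_k^2\ge\iota/8$. Thus $V_{k+1}=V_k+O(\eta)$ has the same sign as $V_k$.
3. If $x_{k+1}>0$, then $V_{k+1}\le V_k-\eta$. If $x_{k+1}<0$, then $V_{k+1}\ge V_k+\eta$.

Consequently $x_k$ decreases strictly until it is negative, returns to $[0,v)$ with positive velocity, and then increases strictly until it reaches $v$. By facts 1 and 3, each of these three phases takes $O(\sqrt v/\eta)$ steps.

The energy increment is
$$\mathcal E_{k+1}-\mathcal E_k=U(x_{k+1})-U(x_k)-F_k(x_{k+1}-x_k)-\tfrac12t_kF_k^2-\tfrac12\big(1-(1-\gamma_k)^2\big)V_k^2 .$$
It is $O(\eta^2)$ unless the segment from $x_k$ to $x_{k+1}$ contains $0$ or $v$. There are at most five such steps, and each contributes $O(\sqrt v\,\eta)$. Every partial sum of the increments is therefore $O(\sqrt v\,\eta)$. We choose $v$ so small that these sums are at most $\iota/25$ in absolute value. This closes the induction.

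At the first index after the block, $U(x_k)=U(v)+O(\eta)$, so $V_k^2=O(\eta)$. We continue with the free motion through the last two points. It increases until it passes $1$. By (3.7) and (3.8), its depth satisfies $0<d\le\varepsilon\eta/4$, as required. ∎

We now have $X^k=\mathrm{diag}(B_k,x_k)$ and $Y^k=\mathrm{diag}(A_k,y_k)$. Define a Euclidean norm and a quadratic function by
$$|X|^2=\|X\|^2-(1-\omega^2)X_{nn}^2,\qquad q(X)=1+\tfrac12\big|X-\mathrm{diag}\big((1-2\omega^2)I,\,1\big)\big|^2 .$$
It remains to generate the schedule. Declare the test unsuccessful for $k\le k_1$. For $k>k_1$, apply Step 3 with $H_k$ replaced by
$$\hat H_k=\nu\Big(q(X^k)+(-1)^{k-1}\varepsilon\theta_{k-1}^2+\frac{\alpha_k}{2t_k}\|\Delta_k\|^2\Big)+\lambda\Phi(X^k)+\kappa\mu_{k-1}.$$
The proof of Theorem 1 will show that these are the outcomes of the true tests.

**Lemma 5.** *The schedule generated in this way is regular.*

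*Proof.* Suppose that it is regular up to $k>k_1$. We claim that the test fails if $k$ is even, $\mu_k=\mu_{k-1}$ and $x_k,x_{k+1}\ge v$.

In $(\hat H_{k+1}-\hat H_k)/\nu$, the alternating term contributes $2\varepsilon\theta_k^2$. The terms with $\Phi$ and $\kappa$ do not change, nor does the contribution of the upper block to $q$. Replacing $\alpha_k$ and $\alpha_{k+1}$ by $1$ causes an error $O(\varepsilon^2\theta_k^2)$.

Since $\theta_k=\theta_{k-1}$ and $\eta_k=\eta_{k-1}$, formula (3.2) gives
$$\|B_{k+1}-B_k\|^2-\|B_k-B_{k-1}\|^2=O(\theta_k^3\eta_k^3)=O(\omega\theta_k^2t_k).$$
For the scalar block, (3.6) and Lemma 4(i) give
$$x_{k+1}-2x_k+x_{k-1}=-t_k\big(\omega^2(x_k-1)+O(\varepsilon^2\theta_k)\big).$$
Its kinetic term therefore changes by $-\omega^2(x_k-1)(x_{k+1}-x_k)+O(\varepsilon^2\theta_k^2)$. This cancels the change in $q$ up to $O(\varepsilon^2\theta_k^2)$. Altogether,
$$\hat H_{k+1}-\hat H_k=\nu\big(2\varepsilon+O(\varepsilon^2)\big)\theta_k^2>0,$$
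which proves the claim.

A run of successful tests thus has length at most two, unless it reaches a block of Lemma 4(ii). It can reach only one block, and then its length is $O(1+\sqrt v\,k^{\sigma/2})$. For large $k_1$ and small $v$, we conclude that $\ell_{k+1}\le(k+1)^{\sigma/2}$. ∎

### 3.3 The counterexample

**Theorem 1.** *Let $\sigma\in(0,1)$ and $\mu_0,h,a,\tilde L>0$, and let the damping rule satisfy Assumption 3. Put $n=4\lceil4(1-\sigma)/\sigma\rceil+5$. There exist*

* *a loss $f$ on $\mathbb R^{n\times n}$ with Lipschitz gradient, and $\lambda,v>0$, satisfying Assumptions 1 and 2,*
* *a smoothing function $\tilde f$, with constants $\tilde L$ and some $\kappa$, which equals $f$ for all small $\mu$,*
* *an initial point $X^0$,*

*such that Algorithm 1 generates a bounded sequence with the following properties.*

*(i) No accumulation point is a lifted stationary point of (1.1).*

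*(ii) The number $r_k$ changes infinitely often. For every $s\in[0,1]$, some accumulation point has singular values $(1,s,0,\dots,0)$.*

*Proof.* **The loss.** Fix a smooth function $\chi$ with $\chi=1$ on $[0,1/2]$ and $\chi=0$ on $[1,\infty)$. Put $\hat E_k=\mathrm{diag}(E_k,e_k)$ and
$$b(X)=\sum_{k\ge k_1}\chi\Big(\frac{|X-X^{k+1}|}{c_0\theta_k}\Big)\Big((-1)^k\varepsilon\theta_k^2+\langle\hat E_k,X-X^{k+1}\rangle\Big).$$
The summands have disjoint supports by Lemma 2. By Lemmas 3 and 4, the norm of $\hat E_k$ dual to $|\cdot|$ is
$$\big(\|E_k\|^2+e_k^2/\omega^2\big)^{1/2}=O(\varepsilon\theta_k).$$
With respect to $|\cdot|$, the $k$th summand has value $O(\varepsilon\theta_k^2)$, first derivative $O(\varepsilon\theta_k)$ and second derivative $O(\varepsilon)$. The partial sums and their gradients converge uniformly. Hence $b$ is $C^1$, and its derivative is $O(\varepsilon)$-Lipschitz with respect to $|\cdot|$.

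By (3.6), $y_k-x_{k+1}=O(t_k)$, and this difference vanishes for $k<k_2$. Together with Lemma 3, this gives $|Y^k-X^{k+1}|<c_0\theta_k/2$ for $k\ge k_1$. Therefore
$$\nabla b(Y^k)=\nabla b(X^{k+1})=\hat E_k,\qquad b(X^{k+1})=(-1)^k\varepsilon\theta_k^2\qquad(k\ge k_1).\tag{3.9}$$

We use the dependence on $\mu$ only to start the motion. Let $T(\mu)$ be the piecewise affine function with
$$T(\mu_k)=\hat E_k-\nabla b(Y^k)\quad(k<k_1),\qquad T(\mu)=0\quad(\mu\le\mu_{k_1}).$$
The only repeated node is $\mu_0=\mu_1$, and the two prescribed values agree there. In the dual norm, $T$ and its Lipschitz constant are $O_1(\omega)$. Define
$$Q(X,\mu)=q(X)+b(X)+\chi(|X-X^0|)\,\langle T(\mu),X-X^0\rangle .$$
For small $\varepsilon$ and $\omega$, the function $Q(\cdot,\mu)$ is nonnegative and strongly convex, with a $2$-Lipschitz gradient in the Frobenius norm. Also $Q$ is $\sqrt\omega$-Lipschitz in $\mu$. Finally, let
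$$\tilde f(X,\mu)=\nu\min_Z\{Q(Z,\mu)+2n\|X-Z\|\},\qquad f=\tilde f(\cdot,0).$$

The function $\tilde f(\cdot,\mu)$ is convex, nonnegative, level bounded and $2n\nu$-Lipschitz. Since $\lambda/v=3n\nu$, Assumptions 1 and 2 hold. The conjugate of $\tilde f(\cdot,\mu)/\nu$ is the conjugate of $Q(\cdot,\mu)$ plus the indicator of a ball, so it is $\frac12$-strongly convex. Thus $\nabla\tilde f(\cdot,\mu)$ is Lipschitz with constant $2\nu\le\tilde L/\mu$. As $\tilde f$ is $\kappa$-Lipschitz in $\mu$, it is a smoothing function.

Near all the points $X^k$ and $Y^k$ we have $\|\nabla Q\|<2n$, and hence $\tilde f=\nu Q$ there.

**The iterates.** By construction,
$$\nabla\tilde f(Y^k,\mu_k)=\nu\big(\nabla q(Y^k)+\hat E_k\big)\qquad\text{for every }k.$$
Equations (3.4) and (3.6) give $W^k=\mathrm{diag}(B_{k+1}+N_k,\hat x_k)$. The shrinkage in Step 2 is $t_kJ>\|N_k\|_2$. There are two cases.

* If $x_k\ge v$, then $r_k=2$ and $\hat x_k=x_{k+1}>2t_k$. The retained singular values are $1$ and $\hat x_k$.
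* If $x_k<v$, then $r_k=1$ and $|\hat x_k|<1$. The singular value $1$ is retained, and $\hat x_k$ is shrunk as in (3.6).

In both cases $N_k$ is removed, and Step 2 returns $\mathrm{diag}(B_{k+1},x_{k+1})$.

For $k\le k_1$ we have $H_{k+1}-H_k=O_1(\sqrt\omega)$, so the test fails when $\omega$ is small. For $k>k_1$, equation (3.9) gives $H_k=\hat H_k$. By induction, Algorithm 1 generates exactly the trajectory and the schedule constructed above.

**Accumulation points.** Every accumulation point has the form $\bar X=\mathrm{diag}(\bar B,\bar x)$, where $\bar B$ is a rank-one projector. Since $\hat E_k\to0$, equation (3.9) gives $\nabla f(\bar X)=\nu\nabla q(\bar X)$. The upper block of $\nabla f(\bar X)\bar X^T$ is
$$\nu\big(\bar B-(1-2\omega^2)I\big)\bar B=2\nu\omega^2\bar B\ne0.$$
Lemma 1 now proves (i).

By Lemma 4, the sequence $x_k$ travels infinitely often between negative values and values above $1$, with steps tending to zero. This proves (ii). ∎

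**Remark 2.** Statement (i) applies to every subsequence, including the iterations at which $\mu_k$ is reduced. Statement (ii) concerns the whole sequence. It shows that the accumulation points need not have a common rank, and that their nonzero singular values need not have a positive lower bound. There is no conflict with [10], because our coefficients tend to $1$.

## 4 Convergence analysis under larger damping

In this section $f$ is any loss, possibly nonsmooth, and $\tilde f$ is any smoothing function of it. We impose Assumptions 1 and 2 together with the following condition.

**Assumption 4.** $h\ge\tilde L$, $\gamma_k\to0$ and $\gamma_k/\mu_k\to\infty$.

We reset the notation of Section 3.2 and put
$$J=\lambda/v,\qquad\eta_k=\sqrt{\tau_k},\qquad V_k=\Delta_k/\eta_{k-1},\qquad T_N=\sum_{k\le N}\tau_k .$$
The constants $C$ are independent of $k$ and $N$. Let $u_i,w_i$ be the singular vectors of $W^k$ used in Step 2, and define
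$$G_k=\nabla\tilde f(Y^k,\mu_k),\qquad S_k=\sum_{i\le r_k}u_iw_i^T,\qquad \xi_k=\sum_{i>r_k}\min\Big\{1,\frac{\sigma_i(W^k)}{\tau_kJ}\Big\}u_iw_i^T .$$
The matrices $R_k=G_k+J\xi_k$ are bounded, and
$$X^{k+1}=Y^k-\tau_kR_k,\qquad V_{k+1}=(1-\gamma_k)V_k-\eta_kR_k.\tag{4.1}$$

The energy need not decrease. The next lemma controls its growth by showing that the contribution of the concave part of the penalty telescopes, up to second differences of the iterates.

**Lemma 6.** *As $N\to\infty$,*
$$\sum_{k\le N}\|\Delta_k\|^2+\sum_{k\le N}(1-\alpha_k)\|\Delta_k\|+\|\Delta_{N+1}\|=o(T_N).$$

*Proof.* Let $\mathcal C_k=\tilde f(X^k,\mu_{k-1})+\kappa\mu_{k-1}+J\|X^k\|_*$. Convexity and $h\ge\tilde L$ give
$$\tilde f(X^{k+1},\mu_k)\le\tilde f(X^k,\mu_k)+\langle G_k,\Delta_{k+1}\rangle+\frac{\|X^{k+1}-Y^k\|^2}{2\tau_k}.$$
The matrix $S_k+\xi_k$ is a subgradient of the nuclear norm at $X^{k+1}$. Also
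$$2\tau_k\langle R_k,\Delta_{k+1}\rangle=\|Y^k-X^k\|^2-\|\Delta_{k+1}\|^2-\|X^{k+1}-Y^k\|^2.$$
Combining these facts, we obtain
$$\mathcal C_{k+1}+\tfrac12\|V_{k+1}\|^2\le\mathcal C_k+\tfrac12(1-\gamma_k)\|V_k\|^2+J\langle S_k,\Delta_{k+1}\rangle.\tag{4.2}$$

Let $K_r(X)=\sum_{i\le r}\sigma_i(X)$ and
$$\Theta(X)=\sum_i(\sigma_i(X)-v)_+=\max_r\{K_r(X)-rv\}.$$
Then $\lambda\Phi=J\|\cdot\|_*-J\Theta$. For $r=r_k$, the maximum is attained at $X=X^k$, and $S_k\in\partial K_r(X^{k+1})$. Write $\Theta_k=\Theta(X^k)$. Using the convexity of $K_r$ twice,
$$\begin{aligned}
\langle S_k,\Delta_{k+1}\rangle&\le K_r(X^{k+1}+\Delta_{k+1})-K_r(X^{k+1})\\
&\le K_r(X^{k+1}+\Delta_{k+1})+K_r(X^k-\Delta_{k+1})-2K_r(X^k)\\
&\le\Theta_{k+2}+\Theta_{k-1}-2\Theta_k+\sqrt n\big(\|\Delta_{k+2}-\Delta_{k+1}\|+\|\Delta_{k+1}-\Delta_k\|\big).
\end{aligned}$$
Over $0\le k\le N$, the terms with $\Theta$ sum to at most $\Theta_{N+1}+\sqrt n(\|\Delta_{N+1}\|+\|\Delta_{N+2}\|)$. For the remaining terms, we use $\|\Delta_{k+1}-\Delta_k\|\le(1-\alpha_k)\|\Delta_k\|+C\tau_k$ and
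$$(1-\alpha_k)\|\Delta_k\|=(\eta_{k-1}-\eta_k+\gamma_k\eta_k)\|V_k\|.\tag{4.3}$$

Put $M_N=\max_{k\le N+1}\|V_k\|$. Sum (4.2), and use $\mathcal C_{N+1}-J\Theta_{N+1}\ge0$ and $\|V_{N+2}\|\le M_N+C$. This gives
$$\|V_{N+1}\|^2+\sum_{k\le N}\gamma_k\|V_k\|^2\le C\Big(1+M_N+T_N+\sum_{k\le N}\gamma_k\eta_k\|V_k\|\Big).$$
By Young's inequality, the last sum can be absorbed into half of the sum on the left and a multiple of $T_N$. Since $M_N+T_N$ is nondecreasing, it follows that
$$M_N^2=O(T_N),\qquad \sum_{k\le N}\gamma_k\|V_k\|^2=O(T_N).$$

As $\tau_k=o(\gamma_k)$, we have $\sum_{k\le N}\tau_k\|V_k\|^2=o(T_N)$. The bound $\|\Delta_{k+1}\|\le\eta_k\|V_k\|+C\tau_k$ then settles the first sum in the lemma. By (4.3) and $\gamma_k\to0$, the second sum is at most
$$\eta_0M_N+\Big(\sum_{k\le N}\gamma_k\|V_k\|^2\Big)^{1/2}\Big(\sum_{k\le N}\gamma_k\tau_k\Big)^{1/2}=o(T_N).$$
Finally, $\|\Delta_{N+1}\|\le\eta_0M_N=o(T_N)$. ∎

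We call a set $I$ of indices *negligible* if $\sum_{k\in I,\,k\le N}\tau_k=o(T_N)$.

**Lemma 7.** *(i) For every $\epsilon>0$, the set*
$$I_\epsilon=\{k:\ \|\Delta_k\|\ge\epsilon\ \text{ or }\ \sigma_{r_k+1}(X^k)\ge3\epsilon\}$$
*is negligible.*

*(ii) For every bounded Lipschitz map $P:\mathbb R^{m\times n}\to\mathbb R^{m\times n}$,*
$$\sum_{k\le N}\tau_k\langle R_k,P(X^k)\rangle=o(T_N).$$

*Proof.* (i) The indices with $\|\Delta_k\|\ge\epsilon$ are negligible by Lemma 6. Let $I'$ be the rest of $I_\epsilon$. Define
$$D_r(X)=\sum_{i>r}\sigma_i(X)^2,\qquad\Psi(X)=\sum_i\min\{\sigma_i(X),v\}^2=\min_r\{D_r(X)+rv^2\},$$
and take $r=r_k$. The function $D_r-\|\cdot\|^2$ is concave, so
$$D_r(Y^k)\le(1+\alpha_k)D_r(X^k)-\alpha_kD_r(X^{k-1})+2\|\Delta_k\|^2 .$$
For $i>r$ we have $\sigma_i(X^{k+1})\le\big(\sigma_i(Y^k)-\tau_k(J-L_f)\big)_+$. For $k\in I'$ we have $\sigma_{r+1}(Y^k)\ge2\epsilon$. With $\Psi_k=\Psi(X^k)$, it follows that, for all large $k$,
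$$2\epsilon(J-L_f)\tau_k\mathbf 1_{I'}(k)\le\alpha_k(\Psi_k-\Psi_{k-1})-(\Psi_{k+1}-\Psi_k)+2\|\Delta_k\|^2 .$$
The function $\Psi$ is bounded and Lipschitz. By Lemma 6, the right side sums to $o(T_N)$.

(ii) By (4.1), $\tau_kR_k=\Delta_k-\Delta_{k+1}-(1-\alpha_k)\Delta_k$. Summation by parts bounds the sum, in absolute value, by a constant times the expression in Lemma 6. ∎

**Theorem 2.** *Let Assumptions 1, 2 and 4 hold, and let $\{X^k\}$ be generated by Algorithm 1. Then, for every $\epsilon>0$,*
$$\lim_{N\to\infty}\frac{\sum_{k\le N}\mu_k\,\mathbf 1\{\operatorname{dist}(X^k,\mathcal S)\ge\epsilon\}}{\sum_{k\le N}\mu_k}=0 .$$
*Moreover, $\{X^k\}$ has an accumulation point that is a lifted stationary point of (1.1).*

*Proof.* We first treat large iterates. Assumption 1 gives $f(X)\ge c\|X\|-C$ for some $c>0$. We also have
$$\langle G_k,Y^k\rangle\ge\tilde f(Y^k,\mu_k)-\tilde f(0,\mu_k),\qquad\langle\xi_k,X^{k+1}\rangle\ge0.$$
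Hence there is $\varrho>0$ such that $\langle R_k,X^k\rangle\ge\frac c2\|X^k\|$ whenever $\|X^k\|\ge\varrho$ and $k\notin I_1$. Apply Lemma 7 with
$$P(X)=\min\{1,(\|X\|-\varrho)_+\}\,X/\|X\|.$$
It shows that the indices with $\|X^k\|\ge\varrho+1$ are negligible.

Next, we claim that each $\bar X\notin\mathcal S$ has a neighborhood visited only on a negligible set of indices. If $\bar X$ has a singular value in $(0,v)$, this follows from Lemma 7(i).

Otherwise, Lemma 1 and strict separation give a matrix $\bar P\perp\mathcal N(\bar X)$ with $\langle G,\bar P\rangle\ge2$ for all $G\in\partial f(\bar X)$. There is then $\epsilon'>0$ such that
$$\langle R_k,\bar P\rangle\ge1\quad\text{whenever}\quad k\ge1/\epsilon',\quad k\notin I_{\epsilon'},\quad \|X^k-\bar X\|\le2\epsilon'.\tag{4.4}$$
Indeed, if (4.4) failed for every $\epsilon'$, there would be a subsequence with $\langle R_k,\bar P\rangle<1$ along which
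$$X^k,\ Y^k,\ X^{k+1}\to\bar X,\qquad \sigma_{r_k+1}(X^{k+1})\to0.$$
Along it, every limit of $G_k$ lies in $\partial f(\bar X)$. Both $\xi_k^TX^{k+1}$ and $\xi_k(X^{k+1})^T$ tend to zero, so every limit of $\xi_k$ lies in $\mathcal N(\bar X)$. This contradicts the choice of $\bar P$.

Now apply Lemma 7 with $P(X)=(2\epsilon'-\|X-\bar X\|)_+\bar P$. By (4.4), the indices with $\|X^k-\bar X\|\le\epsilon'$ are negligible, which proves the claim.

Finitely many such neighborhoods cover the compact set
$$\{X:\ \|X\|\le\varrho+1,\ \operatorname{dist}(X,\mathcal S)\ge\epsilon\}.$$
This proves the limit. It also gives a bounded subsequence whose distance to $\mathcal S$ tends to zero. Since $\mathcal S$ is closed, the last assertion follows. ∎

**Corollary 1.** *Let $h\ge\tilde L$ and $\gamma_k=(\mu_k/\mu_0)^{\vartheta}$ in Algorithm 1. If $0<\vartheta<1$, every run on a problem satisfying Assumptions 1 and 2 has a lifted stationary accumulation point. If $\vartheta>1$, some bounded run on such a problem has none.*

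*Proof.* Apply Theorems 2 and 1, respectively. ∎

## 5 Conclusions

For the GIMSPG algorithm with equal extrapolation coefficients and constant $h\ge\tilde L$, the critical order of damping for the existence of a lifted stationary accumulation point is that of the smoothing parameter. Below this order, stationarity and rank identification can both fail, even for a smooth convex loss. In particular, the results of [10] cannot be extended to sFISTA without restart under the model assumptions made there.

The loss in Theorem 1 is tailored to the parameters of the algorithm, and we do not know whether the same failure occurs for the $\ell_1$ matrix completion loss. The borderline case $\gamma_k\asymp\mu_k$ is not settled. Finally, Theorem 2 does not give finite rank identification or stationarity of every accumulation point, and these stronger properties may require more damping.
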